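\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Lower Bounds on Model Information\\ for Nearly Unbiased Learners of Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model information is the mutual information between a trained generative model and one of its samples. \citet{pai2026} computed it for the Gaussian with the empirical covariance, and built a scaling law for diffusion models on the resulting Marchenko--Pastur curve. We study how far an arbitrary learner can go below this curve, given $N$ centered Gaussian samples in dimension $d$ with $N/d\to\eta$. We measure bias by the KL divergence from the average output law to the source, over a neighborhood of covariances of relative radius $r$. (1) At any positive noise level, bias $o(d)$ allows no improvement. On average over the neighborhood, and up to $o(d)$, the model information equals that of the empirical Gaussian plus the KL divergence from the trained model to the empirical Gaussian. (2) At noise level zero, with bias $r^{2a}d$ for a non-integer $a>0$, we determine the least worst-case model information per dimension as $d\to\infty$ and then $r\to0$. It is a staircase in $a$, whose even steps we give in closed form for every $\eta$. The steps increase to the Marchenko--Pastur value if $\eta\ge1$ and grow linearly if $\eta<1$. Polynomial shrinkage of the empirical covariance attains every step in the limit.
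\end{abstract}

\section{Introduction}

A generative model trained on a finite dataset carries traces of that dataset in its samples. \citet{yi2023} proposed to measure these traces by mutual information. \citet{pai2026} studied the closely related \emph{model information} $I(\Phi;\hat X)$ between a trained model $\Phi$ and a sample $\hat X\sim\Phi$, and fitted its dependence on the training-set size $N$ for image diffusion models. The shape of their law comes from one solvable learner, which receives Gaussian data in dimension $d$ and returns the Gaussian with the empirical covariance. Its model information is an integral against the Marchenko--Pastur distribution. This quantity diverges at low noise when $N<d$, and behaves like $d^2/(4N)$ when $N\gg d$.

That calculation leaves open whether the curve is a feature of one learner or a constraint on all of them. Some accuracy must be required, because a learner that ignores its data has no model information. The natural requirement concerns the other term in the bias--variance decomposition of \citet{pai2026}, the KL divergence from the average trained model to the source. This leads to the question: \emph{how small can model information be at a given bias?}

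\paragraph{Our contributions.} We consider centered Gaussian sources with $N/d\to\eta\in(0,\infty)$. The learner may be randomized and may return any distribution.
\begin{enumerate}
\item At positive noise, the empirical Gaussian minimizes model information among learners with bias $o(d)$ on a neighborhood of any bounded covariance. It is also the only minimizer, up to KL divergence $o(d)$. Both statements hold on average over the neighborhood, and we show that they fail at individual sources (Section~\ref{sec:converse}).
\item At zero noise and on shrinking neighborhoods, the optimal trade-off between bias and model information is a staircase. We prove matching lower and upper bounds away from its jumps (Sections~\ref{sub:staircase} and~\ref{sub:steps}).
\item At zero noise, on a fixed neighborhood, and for $\eta<1$, the least model information at bias $\varepsilon d$ has order $d\log(1/\varepsilon)$ as $\varepsilon\to0$ (Section~\ref{sub:memorization}).
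\end{enumerate}

\section{Model Information on Gaussian Data}
\label{sec:setup}

The training set $\D=(x_1,\dots,x_N)$ is drawn independently from $\N(0,\Sigma)$ on $\mathbb R^d$, and $S=\frac1N\sum_i x_ix_i^\top$. Throughout, $d\to\infty$, $N/d\to\eta\in(0,\infty)$, and $y=1/\eta$. A scalar added to a matrix stands for that multiple of the identity $\Id$.

A \emph{learner} is, for each $d$, a Markov kernel that maps $\D$ to a probability measure $\Phi$ on $\mathbb R^d$. For a diffusion model, this kernel includes the architecture, the optimizer and the sampler. For a noise level $\rho\ge0$, let $\Phi_\rho=\Phi*\N(0,\rho\,\Id)$ and draw $Y\sim\Phi_\rho$. The model information and the \emph{bias} are
\[
I_\rho(\Sigma)=I(\Phi;Y),\qquad
B_\rho(\Sigma)=\KL\big(\E_\Sigma\Phi_\rho\,\|\,\N(0,\Sigma+\rho)\big).
\]
For any fixed distribution $Q$, the chain rule gives
\begin{equation}\label{eq:chain}
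\E_\Sigma\KL(\Phi_\rho\|Q)=I_\rho(\Sigma)+\KL(\E_\Sigma\Phi_\rho\|Q).
\end{equation}
For $Q=\N(0,\Sigma+\rho)$ the right side is $I_\rho+B_\rho$, which is the decomposition of \citet{pai2026}.

\paragraph{Accuracy.} Fix matrices $0\prec\Sigma_0\preceq\Id$, one for each $d$, and a radius $0<r\le\frac12$. Let
\[
\C_r=\{\Sigma:\ (1-r)\Sigma_0\preceq\Sigma\preceq(1+r)\Sigma_0\}.
\]
A learner is \emph{$(r,\varepsilon)$-accurate} at noise $\rho$ if $\limsup_d\sup_{\Sigma\in\C_r}B_\rho(\Sigma)/d\le\varepsilon$. It may know $\Sigma_0$, $r$, $\varepsilon$ and $\rho$. The case $\varepsilon=0$ means bias $o(d)$, which is much weaker than closeness in total variation.

\paragraph{The linear-Gaussian learner.} This is the learner $\Phi=\N(0,S)$. As \citet{pai2026} observe, its average output law is the mixture of $\N(0,U\Sigma)$ over $U\sim\chi^2_N/N$. By convexity and data processing, its bias is at most $-\frac d2\E\log U=O(1)$. For $\rho>0$, its model information is therefore within $O(1)$ of
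\[
\G_\rho(\Sigma):=\E_\Sigma\KL\big(\N(0,S+\rho)\|\N(0,\Sigma+\rho)\big)
=\tfrac12\,\E_\Sigma\log\frac{\det(\Sigma+\rho)}{\det(S+\rho)}.
\]
After whitening, the added noise has covariance $\rho\Sigma^{-1}$. Data processing thus shows that $\G_\rho$ is increasing in $\Sigma$. For $b>0$ we have $\G_\rho(b\,\Id)/d\to\mathcal I_{\rho/b}(\eta)$, where
\begin{equation}\label{eq:mp}
\mathcal I_\rho(\eta)=\frac12\int\log\frac{1+\rho}{\lambda+\rho}\,d\mu_\eta(\lambda)
\end{equation}
is their curve. The Marchenko--Pastur law $\mu_\eta$ has an atom $(1-\eta)_+$ at zero and density $\frac{\eta}{2\pi\lambda}\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}$ between $\lambda_\pm=(1\pm\sqrt y)^2$. We write $K$ for its support, including the atom.

\section{A Lower Bound for Nearly Unbiased Learners}
\label{sec:converse}

We average over an inverse Wishart distribution. Let $G$ be a $d\times\nu$ standard Gaussian matrix with $\nu=\lceil25d/r^2\rceil$, and let $\tilde\pi_r$ be the law of $\Sigma_0^{1/2}(GG^\top/\nu)^{-1}\Sigma_0^{1/2}$. It gives $\C_r$ probability tending to one. Let $\pi_r$ be $\tilde\pi_r$ conditioned on $\C_r$.

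\begin{proposition}\label{prop:converse}
Fix $\rho>0$. There are $C,\alpha>0$, depending only on $\eta,\rho,r$, with the following property. If a learner is $(r,\varepsilon)$-accurate at noise $\rho$ with $0\le\varepsilon\le1$, and $\Sigma\sim\pi_r$, then
\begin{equation}\label{eq:converse}
\limsup_{d\to\infty}\frac1d\Big|\,\E I_\rho(\Sigma)-\E\G_\rho(\Sigma)-\E\KL\big(\Phi_\rho\,\|\,\N(0,S+\rho)\big)\Big|\le C\varepsilon^\alpha .
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{app:converse}. \end{proof}

The KL term is nonnegative. So bias $o(d)$ forces $\E I_\rho\ge\E\G_\rho-o(d)$, and equality holds only if the noised model is within expected KL divergence $o(d)$ of $\N(0,S+\rho)$. The constants do not involve the smallest eigenvalue of $\Sigma_0$, so the source may be highly anisotropic.

The difficulty is that bias controls $\E[Y^\top AY]$ only for matrices $A$ that do not depend on the data, while \eqref{eq:converse} requires $A=(S+\rho)^{-1}$. We write each power $S^j$ as the posterior mean of a matrix that depends on $\Sigma$ alone and has norm at most $(C/r)^j$. A bias of $\varepsilon d$ then determines $\E[Y^\top S^jY]/d$ up to an error of order $\sqrt\varepsilon\,(C/r)^j$.

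\subsection{Independent Groups and Individual Sources}

\citet{pai2026} obtain their scaling law by summing \eqref{eq:mp} over independent groups of coordinates. Each finite sum of this kind is a minimax value.

\begin{proposition}\label{prop:groups}
Fix $\rho>0$, $b\in(0,1)$ and $m\ge1$. Split the coordinates into $m$ groups of sizes $d_i$, with $N/d_i\to\eta_i\in(0,\infty)$. Let $\mathcal B$ be the set of block diagonal matrices with $b\,\Id\preceq\Sigma\preceq\Id$. Every learner with $\sup_{\mathcal B}B_\rho=o(d)$ satisfies
\[
\sup_{\Sigma\in\mathcal B}I_\rho(\Sigma)\ge\sum_{i=1}^m d_i\,\mathcal I_\rho(\eta_i)-o(d).
\]
The linear-Gaussian learner applied to each group attains this bound.
\end{proposition}
\begin{proof} See Appendix~\ref{app:converse}. \end{proof}

An average or a supremum over sources is necessary in these statements.

\begin{proposition}\label{prop:hodges}
For $\rho>0$ and $\Sigma_0=\Id$, there is an $(r,0)$-accurate learner with $I_\rho(\Id)=o(d)$.
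\end{proposition}
\begin{proof} See Appendix~\ref{app:other}. \end{proof}

\section{The Trade-off Between Bias and Model Information}

We now allow a bias proportional to $d$ and consider clean samples, so $\rho=0$ in this section. Define
\[
V(r,\varepsilon)=\inf\ \limsup_{d\to\infty}\ \sup_{\Sigma\in\C_r}\frac{I_0(\Sigma)}d,
\]
where the infimum is over $(r,\varepsilon)$-accurate learners. An invertible linear change of coordinates preserves $I_0$ and $B_0$. Hence $V$ does not depend on $\Sigma_0$, and we take $\Sigma_0=\Id$. Our lower bounds also hold with $\liminf$ in this definition.

\subsection{A Staircase of Scaling Laws}
\label{sub:staircase}

For an integer $k\ge0$, let
\begin{equation}\label{eq:J}
J_k(\eta)=\sup\Big\{\frac12\int\big(\log P(\lambda)-\lambda P(\lambda)+1\big)\,d\mu_\eta(\lambda):\ \deg P\le k,\ P>0\text{ on }K\Big\}.
\end{equation}
This is a concave maximization over the $k+1$ coefficients of a polynomial.

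\begin{proposition}\label{prop:staircase}
Fix $k\ge0$ and let $r\to0$. If $\varepsilon=\varepsilon(r)$ satisfies $\varepsilon/r^{2k}\to0$ and $\varepsilon/r^{2k+2}\to\infty$, then
\[
V(r,\varepsilon)\longrightarrow J_k(\eta).
\]
In particular, $V(r,r^{2a})\to J_{\lfloor a\rfloor}(\eta)$ for every non-integer $a>0$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:lower} for the lower bound and Appendix~\ref{app:upper} for the upper bound. \end{proof}

\paragraph{Why there are steps.} Decompose a generated sample in the eigenbasis of $S$. When $\Sigma\approx\Id$, the linear-Gaussian learner distributes the squared norm of the sample over the eigenvalues according to $\lambda\,d\mu_\eta(\lambda)$. A bias well below $r^{2k}d$ forces every learner to reproduce the moments of this distribution up to order $k$. A permitted bias well above $r^{2k+2}d$ leaves the higher moments free. The best learner has the largest entropy under these constraints, and \eqref{eq:J} is the dual of that problem.

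\paragraph{The matching learners.} They return centered Gaussians with covariance
\begin{equation}\label{eq:learner}
F(S)=S+\sum_{j=k+1}^{D}c_j\,p_j^{\hat\mu}(S),
\end{equation}
with eigenvalues clipped to a fixed positive interval. The polynomial $p_j^{\hat\mu}$ depends on the eigenvalue distribution $\hat\mu$ of $S$, and $p_j^{\hat\mu}(S)$ is an asymptotically unbiased estimate of $(\Sigma-1)^j$. The correction moves the eigenvalues of $S$ by a constant amount, but moves the mean of the estimate by only $O(r^{k+1})$.

\subsection{The Heights of the Steps}
\label{sub:steps}

Write $[n]=1+y+\dots+y^{n-1}$, with $[0]=0$.

\begin{proposition}\label{prop:closed}
For every $n\ge1$,
\begin{align}
J_{2n-2}(\eta)&=\frac12\Big(\frac{[n-1]}{[n]}+(1-\eta)\log[n]\Big)&&\text{for all }\eta>0,\label{eq:even}\\
J_{2n-1}(\eta)&=\frac12\Big(1+\log[n]-\eta\log[n+1]\Big)&&\text{for }\eta>1.\label{eq:odd}
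\end{align}
\end{proposition}
\begin{proof} See Appendix~\ref{app:closed}. \end{proof}

We have $J_0=0$, and $J_1\sim1/(4\eta)$ as $\eta\to\infty$. Thus the first step already contains the decay $d^2/(4N)$, and the higher steps matter when $N$ is comparable to $d$. Expanding \eqref{eq:even} as $k\to\infty$ through even values gives three regimes:
\[
J_k(\eta)=
\begin{cases}
\frac12\big[1+(\eta-1)\log(1-\eta^{-1})\big]-\big(\frac{\eta-1}{4}+o(1)\big)\eta^{-k-2},&\eta>1,\\[3pt]
\frac12-\frac1{k+2},&\eta=1,\\[3pt]
\frac{1-\eta}{4}\,k\log(1/\eta)+O(1),&\eta<1.
\end{cases}
\]
For $\eta\ge1$, the limit is the generalization branch of the law of \citet{pai2026}. For $\eta<1$, their learner has infinite model information, whereas every step is finite. Table~\ref{tab:steps} gives some values.

\begin{table}[h]
\centering
\caption{\textbf{Least model information per dimension,} in nats, computed from \eqref{eq:even}.}
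\label{tab:steps}
\begin{tabular}{lcccc}
\toprule
$\eta$ & $J_2$ & $J_4$ & $J_6$ & linear-Gaussian learner\\
\midrule
$1/2$ & 0.441 & 0.701 & 0.910 & $\infty$\\
$1$ & 0.250 & 0.333 & 0.375 & 0.500\\
$2$ & 0.131 & 0.149 & 0.152 & 0.153\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Memorization Regime at a Fixed Radius}
\label{sub:memorization}

For $N<d$, the divergence at vanishing bias can be quantified without shrinking the neighborhood.

\begin{proposition}\label{prop:log}
Fix $\eta<1$ and $0<r\le\frac12$. There are $c,C>0$ such that, for all $0<\varepsilon\le1$,
\[
c\log(1/\varepsilon)-C\ \le\ V(r,\varepsilon)\ \le\ \frac{1-\eta}{4}\log(1/\varepsilon)+C.
\]
\end{proposition}
\begin{proof} See Appendices~\ref{app:lower} and~\ref{app:other}. \end{proof}

\section{Related work}

\paragraph{Model information and linear generative models.} The setting, the decomposition \eqref{eq:chain} and the curve \eqref{eq:mp} are taken from \citet{pai2026}. Random matrix analyses of linear generative models also appear in \citet{wang2026} and \citet{maillard2026}, and \citet{latourelle2026} show that lazily trained diffusion models generate asymptotically Gaussian distributions when $N$ is proportional to $d$. These works analyze specified learners. Lower bounds on the information retained by arbitrary learners are known for prediction tasks \citep{brown2021,feldman2025}, where they concern the whole model rather than one sample.

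\paragraph{Lower bounds for sampling.} Accuracy of the average output law is the criterion used in private sampling \citep{raskhodnikova2021,ghazi2023}. The closest work is that of \citet{bi2026}, who find the least total variation bias of a sampler on a finite partition under novelty or privacy constraints. They show that small local bias imposes moment conditions on the training count of the output cell, and they enforce the first two conditions for all samplers by testing against a posterior. Our lower bounds have the same structure, with the spectrum of $S$ in place of the counts. We treat all orders in a matrix model, and the quantity we minimize is mutual information. The inverse Wishart prior and the Stein--Haff identity \citep{haff1979} were used for private covariance estimation by \citet{narayanan2023} and \citet{portella2024}, respectively. Their test statistics are linear in $S$. To reach the exact constant, we iterate the identity with bounds uniform in $d$.

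\paragraph{Bias and variance.} For exactly unbiased learners, completeness of $S$ determines $\E[\Phi\mid S]$ by the Lehmann--Scheff\'e argument \citep{lehmann1998}. That argument does not apply at bias $o(d)$, as Proposition~\ref{prop:hodges}, a version of Hodges' example, makes clear. The steps $J_k$ are analogous to the variance bounds of \citet{bhattacharyya1946}. Other bias--variance lower bounds are given by \citet{derumigny2023}. Nonlinear and polynomial shrinkage of $S$ have been developed to minimize quadratic risk \citep{ledoit2012,bodnar2026}, a different objective from the one behind \eqref{eq:learner}.

\paragraph{Sum rules.} The optimizers in Proposition~\ref{prop:closed} give weights of Bernstein--Szeg\H{o} type \citep{szego1975}. Their evaluation is a finite-rank instance of the sum rule calculations of \citet{killip2003}, whose Marchenko--Pastur version is due to \citet{gamboa2016}. We give a direct proof that also covers the atom at zero.

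\section{Conclusion}

On Gaussian data, the Marchenko--Pastur curve is the minimax model information at bias $o(d)$, for every positive noise level. At zero noise and on small neighborhoods, the improvement that a larger bias permits is given by the staircase $J_k$.

We have not determined the limit at the jumps $\varepsilon\asymp r^{2k}$, the exact value of $V(r,\varepsilon)$ at a fixed radius, or a closed form for the odd steps when $\eta\le1$. Our results concern Gaussian sources only. They apply to a neural diffusion model when it meets the bias hypothesis on such sources, and it would be useful to measure which training procedures do.

\appendix

\section{Lower Bounds on Model Information}

We first represent the powers of $S$ as posterior means. We then derive one identity from which all the lower bounds follow.

We write $\tau=\tr/d$, and use $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and nuclear norms. ``With high probability'' means with probability tending to one. Write $S=\Sigma^{1/2}S_0\Sigma^{1/2}$, where $S_0$ is the empirical covariance of standard Gaussian data. If $\Sigma_0=\Id$ and $\Sigma\in\C_r$, then
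\begin{equation}\label{eq:close}
\|S-S_0\|\le3r\|S_0\|.
\end{equation}
We use the following published facts.
\begin{itemize}
\item[(F1)] The eigenvalue distribution of $S_0$ converges to $\mu_\eta$, its extreme nonzero eigenvalues converge to $\lambda_\pm$ in probability, and each moment of $\|S_0\|$ is bounded in $d$ \citep{bai2010}.
\item[(F2)] For $\nu\ge d+4$ and $t\ge1$, the pseudoinverse of $G$ has norm at least $et\sqrt\nu/(\nu-d+1)$ with probability at most $t^{-(\nu-d+1)}$ \citep[Proposition 10.4]{halko2011}.
\item[(F3)] For $\gamma=\N(0,\Gamma)$, we have $W_2(p,\gamma)^2\le2\|\Gamma\|\KL(p\|\gamma)$ \citep{talagrand1996}. For a smooth density $p$ with finite second moment, the HWI inequality gives $\KL(p\|\gamma)\le W_2(p,\gamma)\big(\E_p|\nabla\log(p/\gamma)|^2\big)^{1/2}$ \citep{otto2000}.
\end{itemize}
By (F1), the extreme eigenvalues of $(GG^\top/\nu)^{-1}$ converge to $(1\pm r/5)^{-2}\in(1-r,1+r)$. Hence $\tilde\pi_r(\C_r)\to1$. Put $H=(\Sigma-\Sigma_0)/r$. Then $\|H\|\le1$ on $\C_r$, and by (F2) each moment of $\|H\|$ under $\tilde\pi_r$ is bounded for large $d$.

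\subsection{Powers of the Empirical Covariance as Posterior Means}

\begin{lemma}\label{lem:posterior}
There is $C_1=C_1(\eta)$ such that, for each $j\ge0$ and all large $d$, some matrix function $Q_j$ satisfies
\[
\E[Q_j(\Sigma)\mid\D]=S^j\quad\text{under }\tilde\pi_r,
\qquad
\|Q_j(\Sigma)\|\le(C_1/r)^j\max(1,\|H\|)^j.
\]
\end{lemma}

\begin{proof}
Given $\D$, the matrix $\Omega=\Sigma^{-1}$ has density proportional to
\[
(\det\Omega)^{(\nu+N-d-1)/2}\exp\big(-\tfrac12\tr[(\nu\Sigma_0+NS)\Omega]\big).
\]
Let $E_{ab}$ be the matrix units, and let $\partial_{ab}$ be the derivative in $\Omega$ along $A_{ab}=(E_{ab}+E_{ba})/2$. Then $\partial_{ab}H=-\Sigma A_{ab}\Sigma/r$. If $f$ is a polynomial of fixed degree in the entries of $\Sigma$, integration by parts gives the Stein--Haff identity
\[
\E\big[\big(\nu\Sigma_0+NS-(\nu+N-d-1)\Sigma\big)_{ab}\,f\mid\D\big]=2\,\E[\partial_{ab}f\mid\D].
\]
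There is no boundary term once $(\nu+N-d-1)/2\ge\deg f+2$. Apply this to the entries $f=Q_{bc}$ of a matrix function $Q$ and sum over $b$. We obtain $S\,\E[Q\mid\D]=\E[\mathcal LQ\mid\D]$, where
\begin{equation}\label{eq:L}
\mathcal LQ=\frac{\nu r}{N}HQ+\frac{N-d-1}{N}\Sigma Q+\frac2N\sum_{a,b}E_{ab}\,\partial_{ab}Q.
\end{equation}
So $Q_j=\mathcal L^j\Id$ has the required conditional mean.

To bound it, call $c\,\tau(w_1)\cdots\tau(w_m)\,w$ a \emph{term}, where $c\in\mathbb R$ and $w,w_1,\dots,w_m$ are words in $H$ and $\Sigma_0$. Its \emph{degree} is the total number of letters $H$. Its \emph{weight} is $|c|2^n$, where $n$ is the number of letters $H$ in $w$. Since $\|\Sigma_0\|\le1$, a term of degree at most $j$ has norm at most its weight times $\max(1,\|H\|)^j$. It suffices to show that $\mathcal L$ raises the degree by at most one and multiplies the total weight by at most $C_1/r$.

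We use $\sum_{a,b}E_{ab}ME_{ab}=M^\top$ and $\sum_{a,b}E_{ab}ME_{ba}=\tr(M)\Id$. On a term, the last part of \eqref{eq:L} is the sum of the following operations.
\begin{enumerate}
\item For each factorization $w=uHv$, replace $w$ by $-\frac d{rN}\tau(u\Sigma)\,\Sigma v$.
\item For each factorization $w=uHv$, replace $w$ by $-\frac1{rN}\Sigma u^\top\Sigma v$.
\item For each factorization $w_i=uHv$, delete $\tau(w_i)$ and replace $w$ by $-\frac1{rNd}\Sigma(vu+u^\top v^\top)\Sigma w$.
\end{enumerate}
Now expand $\Sigma=\Sigma_0+rH$. In every case the degree rises by at most one, and each factor $\Sigma$ at most doubles the weight. The first two parts of \eqref{eq:L} multiply the weight by at most $2(\nu r+|N-d-1|)/N$. In operation 1, the words $v$ contain $0,1,\dots,n-1$ letters $H$, so the total weight produced is at most
\[
|c|\frac{4d}{rN}\sum_{i<n}2^i\le\frac{4d}{rN}\,|c|2^n .
\]
Both factors are at most $C(\eta)/r$, independently of the degree. In degree at most $j$, operations 2 and 3 multiply the weight by at most $8j2^j/(rN)$, which is below $1/r$ for large $d$.
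\end{proof}

\subsection{Comparison with a Data-Dependent Gaussian}

\begin{lemma}\label{lem:compare}
Suppose that $\rho>0$, or that $\rho=0$ and $\Sigma_0=\Id$. Consider an $(r,\varepsilon)$-accurate learner with $\varepsilon\le1$, and let $\Sigma\sim\pi_r$ and $\Gamma=\Sigma+\rho$. Fix a polynomial $P(\lambda)=\sum_ja_j\lambda^j$ and constants $\omega,\delta\ge0$. Let $W=W(\D)$ satisfy $0\prec W\preceq\omega\,\Id$ and $\E|\log\det W|<\infty$, and suppose that $\|W-P(S)\|\le\delta$ with high probability. Then
\[
\E I_\rho(\Sigma)=\E\KL\big(\Phi_\rho\|\N(0,W^{-1})\big)
+\tfrac12\E\big[\log\det(W\Gamma)-\tr(W(S+\rho))+d\big]+d\,e_d,
\]
where, for a constant $C$ that depends only on $\rho$,
\[
\limsup_d|e_d|\le C\delta+C\sqrt\varepsilon\,\Big(1+\omega+\sum_j|a_j|(C_1/r)^j\Big).
\]
\end{lemma}

\begin{proof}
Put $L=\frac32+\rho$ and $\varepsilon_d=(1+\sup_{\C_r}B_\rho)/d$, so that $\limsup\varepsilon_d\le\varepsilon$. Let $\tilde Y$ be the projection of $Y$ onto the centered ball of radius $\sqrt{Ld}$.

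\emph{Second moments.} Fix $\Sigma\in\C_r$, so that $\|\Gamma\|\le L$. By (F3), we can couple $Y$ with $Z=\Gamma^{1/2}\xi$, where $\xi$ is standard Gaussian, so that $\E|Y-Z|^2\le2LB_\rho(\Sigma)$. The mean squared distance from $Z$ to the ball is at most $L\,\E(|\xi|-\sqrt d)^2\le2L$. Projection is $1$-Lipschitz, so $\E|\tilde Y-Z|^2\le Cd\varepsilon_d$. The inequality $\|aa^\top-bb^\top\|_1\le|a-b|\,|a+b|$ and Cauchy--Schwarz now give
\begin{equation}\label{eq:moments}
\|\E_\Sigma\tilde Y\tilde Y^\top-\Gamma\|_1+\E_\Sigma\|YY^\top-\tilde Y\tilde Y^\top\|_1\le Cd\sqrt{\varepsilon_d}.
\end{equation}

\emph{Change of reference measure.} Given $(\D,\Phi)$, the law of $Y$ is $\Phi_\rho$. Hence \eqref{eq:chain} gives
\[
I_\rho(\Sigma)+B_\rho(\Sigma)=\E_\Sigma\KL\big(\Phi_\rho\|\N(0,W^{-1})\big)
+\tfrac12\E_\Sigma\big[\log\det(W\Gamma)-Y^\top WY+Y^\top\Gamma^{-1}Y\big].
\]
Our assumptions bound $\|\Gamma^{-1}\|$ in terms of $\rho$. By \eqref{eq:moments}, we may replace $Y^\top\Gamma^{-1}Y$ by $d$, replace $Y^\top WY$ by $\tilde Y^\top W\tilde Y$, and drop $B_\rho$. The total cost is at most $C(1+\omega)d\sqrt{\varepsilon_d}$. It remains to bound $\E\tr(W\Delta)$, where $\Delta=\tilde Y\tilde Y^\top-S-\rho$.

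\emph{Transfer to the source.} The variables $\|S\|$, $\|H\|$ and $\|\Delta\|_1/d\le L+\rho+\|S\|$ have bounded moments under both $\pi_r$ and $\tilde\pi_r$. Events of vanishing probability therefore contribute $o(d)$ to each expectation below. Since $\E_{\pi_r}\|\Delta\|_1\le2Ld$, replacing $W$ by $P(S)$ costs at most $2L\delta d+o(d)$.

Given $\D$, the matrix $\Delta$ is independent of $\Sigma$. By Lemma~\ref{lem:posterior}, $\E_{\tilde\pi_r}\tr(S^j\Delta)=\E_{\tilde\pi_r}\tr(Q_j(\Sigma)\Delta)$. Passing to $\pi_r$ on both sides yields
\[
\E_{\pi_r}\tr(S^j\Delta)=\E_{\pi_r}\tr\big(Q_j(\Sigma)\,\E_\Sigma\Delta\big)+o(d).
\]
On $\C_r$ we have $\|Q_j\|\le(C_1/r)^j$, and $\|\E_\Sigma\Delta\|_1\le Cd\sqrt{\varepsilon_d}$ by \eqref{eq:moments}. Multiplying by $a_j$ and summing proves the claim.
\end{proof}

\subsection{Positive Noise}
\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
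Take $W=(S+\rho)^{-1}$ and $\omega=1/\rho$ in Lemma~\ref{lem:compare}. The second term of that lemma is then $\E\G_\rho(\Sigma)$. With $\Lambda=2\lambda_++\rho$, we have $\|S+\rho\|\le\Lambda$ with high probability. We may therefore use
\[
P(\lambda)=\frac1\Lambda\sum_{i=0}^k\Big(1-\frac{\lambda+\rho}\Lambda\Big)^i,
\qquad\delta=\frac1\rho\Big(1-\frac\rho\Lambda\Big)^{k+1}.
\]
For this polynomial, $\sum_j|a_j|x^j\le\Lambda^{-1}\sum_{i\le k}(1+x/\Lambda)^i$ when $x\ge0$. Thus there is $C_2=C_2(\eta,\rho,r)>1$ such that, for every $k$,
\[
\limsup_d|e_d|\le C(1-\rho/\Lambda)^{k+1}+C_2^{k+1}\sqrt\varepsilon .
\]
If $\varepsilon>0$, choose $k=\lfloor\log(1/\varepsilon)/(4\log C_2)\rfloor$. If $\varepsilon=0$, let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:groups}]
Choose $r$ with $b_r:=(1-r)/(1+r)\ge b$. Draw the blocks $\Sigma_i$ independently from $\pi_r$, each centered at $\Id/(1+r)$. Then $b_r\Id\preceq\Sigma\preceq\Id$.

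Define a learner for group $i$ as follows. It simulates the covariances and data of the other groups, runs the given learner, and returns the $i$th marginal $\Phi^{(i)}$. By convexity and data processing, its bias is $o(d)$ uniformly. KL divergence to a product measure is at least the sum of the divergences of the marginals. So \eqref{eq:chain} and Proposition~\ref{prop:converse} give
\[
\E[I_\rho+B_\rho]\ge\sum_i\E\KL\big(\Phi^{(i)}_\rho\|\N(0,\Sigma_i+\rho)\big)
\ge\sum_i\E\G_\rho(\Sigma_i)-o(d)
\ge\sum_id_i\,\mathcal I_{\rho/b_r}(\eta_i)-o(d).
\]
Letting $r\to0$ proves the lower bound. The groupwise linear-Gaussian learner has bias $O(1)$ and model information at most $\sum_i\G_\rho(\Sigma_i)$, which is largest at $\Sigma=\Id$.
\end{proof}

\subsection{Zero Noise}
\label{app:lower}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:staircase}]
Fix $P$ as in \eqref{eq:J}, and choose $b>0$ with $P(K)\subset(b,1/b)$. Let $W$ be $P(S)$ with its eigenvalues clipped to $[b,1/b]$. By \eqref{eq:close}, (F1) and Weyl's inequality, the ordered eigenvalues of $S$ are within $O(r)$ of those of $S_0$, and hence of $K$, with high probability. For small $r$ it follows that $W=P(S)$ with high probability. Apply Lemma~\ref{lem:compare} with $\delta=0$, drop the KL term, and use $|\log\det\Sigma|\le2rd$. This gives
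\[
\liminf_d\frac{\E I_0(\Sigma)}d\ge\frac12\int(\log P-\lambda P+1)\,d\mu_\eta-C\big(r+\sqrt\varepsilon\,r^{-k}\big),
\]
where $C$ depends only on $P$ and $\eta$. Let $r\to0$, and then take the supremum over $P$.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:log}]
The matrix $S$ has $d-N$ zero eigenvalues. With high probability the others lie in $[l,\Lambda]$, where $l=\lambda_-/3$ and $\Lambda=2\lambda_+$. Let
\[
P(\lambda)=1+\Big(\frac{\Lambda-\lambda}{\Lambda-l}\Big)^k,\qquad\beta=\frac\Lambda{\Lambda-l}>1.
\]
Then $P(0)=1+\beta^k$, and $1\le P\le2$ on $[l,\Lambda]$. Let $W$ be $P(S)$ clipped to $[1,1+\beta^k]$. We have $\log\det W\ge(d-N)k\log\beta$, $\log\det\Sigma\ge-d\log2$ and $\E\tr(WS)\le3d+o(d)$. Lemma~\ref{lem:compare} with $\delta=0$ gives, for some $C_3=C_3(\eta,r)>1$ and every $k$,
\[
V(r,\varepsilon)\ge\tfrac12(1-\eta)k\log\beta-2-C_3^{k+1}\sqrt\varepsilon .
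\]
Choose $k=\lfloor\log(1/\varepsilon)/(2\log C_3)\rfloor$.
\end{proof}

\section{Learners with Small Model Information}

In this appendix $\Sigma_0=\Id$. We construct the polynomials in \eqref{eq:learner}, choose their coefficients by duality, and bound the information and bias of the resulting learner.

\subsection{Estimating Powers of the Covariance}

For a probability measure $\mu$ with finite moments, define an operator on polynomials by
\[
(\mathcal K_\mu f)(\lambda)=f(\lambda)+y\int\frac{f(\lambda)-f(t)}{\lambda-t}\,t\,d\mu(t).
\]
It preserves the degree and the leading coefficient, so it is invertible. Set
\[
p_0^\mu=1,\qquad p_{j+1}^\mu=\lambda\,\mathcal K_\mu^{-1}p_j^\mu-p_j^\mu .
\]
Then $p_j^\mu$ is monic of degree $j$, and its coefficients are polynomials in the moments of $\mu$. For example, $p_2^{\hat\mu}(S)=(S-1)^2-y\,\tau(S)S$.

\begin{lemma}\label{lem:poly}
(a) The polynomials $p_j^{\mu_\eta}$ are orthogonal with respect to $\mu_\eta$.

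(b) For each $j$, uniformly over $\Sigma\in\C_{1/2}$ and deterministic matrices $A$ with $\|A\|\le1$,
\[
\E_\Sigma\big|\tau\big(A\,[p_j^{\hat\mu}(S)-(\Sigma-1)^j]\big)\big|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
(a) The measure $\lambda\,d\mu_\eta$ is the semicircle law with mean $1+y$ and variance $y$. Its monic orthogonal polynomials satisfy $u_{-1}=0$, $u_0=1$ and $u_{j+1}=(\lambda-1-y)u_j-yu_{j-1}$. The integrals $\int\frac{u_j(\lambda)-u_j(t)}{\lambda-t}\,t\,d\mu_\eta(t)$ start with $0,1$ and satisfy the same recursion for $j\ge1$, so they equal $u_{j-1}$. Thus $\mathcal K_{\mu_\eta}u_j=u_j+yu_{j-1}$, and induction gives
\[
p_j^{\mu_\eta}=u_j+yu_{j-1},\qquad p_{j+1}^{\mu_\eta}+p_j^{\mu_\eta}=\lambda u_j .
\]
The first identity shows that $\int\lambda^ip_j^{\mu_\eta}d\mu_\eta=0$ for $1\le i<j$. Integrating the second shows that $\int p_j^{\mu_\eta}d\mu_\eta=0$ for $j\ge1$.

(b) As a function of the standardized data, $\tau(AS^i)$ has gradient of norm at most $C_i\|S\|^{i-1/2}/\sqrt{dN}$ for $i\ge1$. By the Gaussian Poincar\'e inequality its variance is $O(d^{-2})$. In particular, the moments of $\hat\mu$ concentrate at those of $\bar\mu=\E_\Sigma\hat\mu$. Since $\|S\|$ has bounded moments, replacing $\hat\mu$ by $\bar\mu$ in the coefficients of our polynomials costs $o(1)$ in expected operator norm. By the variance bound, it now suffices to show that $\E p_j^{\bar\mu}(S)=(\Sigma-1)^j+o(1)$ in operator norm.

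Gaussian integration by parts in $x_a$, applied to $\E[x_ax_a^\top S^i]$ and averaged over $a$, gives
\[
\E S^{i+1}=\Sigma\,\E\Big[\Big(1+\frac iN\Big)S^i+\frac dN\sum_{h=0}^{i-1}\tau(S^{h+1})S^{i-1-h}\Big].
\]
Hence $\E[Sf(S)]=\Sigma\,\E[(\mathcal K_{\bar\mu}f)(S)]+o(1)$ for deterministic $f$ of bounded degree and with bounded coefficients. Taking $f=\mathcal K_{\bar\mu}^{-1}p_j^{\bar\mu}$ yields $\E p_{j+1}^{\bar\mu}(S)=(\Sigma-1)\E p_j^{\bar\mu}(S)+o(1)$, and the claim follows by induction.
\end{proof}

\subsection{Attaining the Staircase}
\label{app:upper}

\begin{lemma}\label{lem:dual}
For every $\zeta>0$ there is a polynomial $g$, positive on $K$, such that
\[
\int\lambda^j(g-\lambda)\,d\mu_\eta=0\quad(0\le j\le k),
\qquad-\frac12\int\log g\,d\mu_\eta\le J_k(\eta)+\zeta .
\]
\end{lemma}

\begin{proof}
All integrals are against $\mu_\eta$. Let $v(g)=(\int\lambda^jg)_{j=0}^k$, and let $\mathcal O$ be the image under $v$ of the polynomials that are positive on $K$. This is a convex cone. It is open, because $v$ is a bijection on polynomials of degree at most $k$. We identify linear functionals on $\mathbb R^{k+1}$ with such polynomials $P$, acting by $v(g)\mapsto\int Pg$.

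The point $v^*=v(\lambda)$ belongs to $\mathcal O$. Otherwise, separation would give $P\ne0$ with $\int\lambda P\le0\le\int Pg$ for all positive $g$. The second inequality implies $P\ge0$ on $K$. This contradicts the first, since $\lambda\,d\mu_\eta$ has a density.

On $\mathcal O$, let $\phi(v)$ be the infimum of $-\int\log g$ over positive polynomials with $v(g)=v$. This function is convex, and it is finite by Jensen's inequality. It therefore has a subgradient $-P$ at $v^*$, which gives
\[
\phi(v^*)\le\int(Pg-\log g-\lambda P)
\]
for all positive polynomials $g$. By uniform approximation, the inequality holds for all positive continuous $g$ on $K$. It forces $P\ge0$ on $K$, since otherwise the right side is unbounded below. Taking $g=1/(P+t)$ with $t>0$ gives
\[
\phi(v^*)\le\int\big(1+\log(P+t)-\lambda(P+t)\big)+t\le2J_k(\eta)+t.
\]
Let $t\to0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:staircase}]
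Fix $\zeta>0$ and $g$ as in Lemma~\ref{lem:dual}. Constants below depend only on $g$ and $\eta$. By Lemma~\ref{lem:poly}(a), we can write $g=\lambda+\sum_{j=k+1}^Dc_jp_j^{\mu_\eta}$. Define $F(S)$ by \eqref{eq:learner}, and choose $b>0$ with $g(K)\subset(b,1/b)$. Let $\hat\Sigma$ be $F(S)$ with its eigenvalues clipped to $[b,1/b]$. The learner is $\Phi=\N(0,\hat\Sigma)$. Write
\[
\bar p=\E_\Sigma\Phi,\qquad M=\Sigma+\sum_{j=k+1}^Dc_j(\Sigma-1)^j .
\]
Then $\|M-\Sigma\|\le Cr^{k+1}$. We take $r$ small enough that $M\succeq\Id/2$.

\emph{Information.} On sets of bounded operator norm, $F$ is Lipschitz in that norm, uniformly in $d$. By (F1), $\|F(S_0)-g(S_0)\|\to0$ in probability. Together with \eqref{eq:close}, this gives a high-probability event $\mathcal E$, depending only on $S_0$, on which the spectrum of $S_0$ is within $r$ of $K$ and $\|F(S)-g(S_0)\|\le Cr$ for all $\Sigma\in\C_r$. For small $r$, no clipping occurs on $\mathcal E$. Applying \eqref{eq:chain} with $Q=\N(0,\Id)$ and using $\int g\,d\mu_\eta=1$, we obtain
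\begin{equation}\label{eq:info}
\frac{I_0(\Sigma)}d\le\frac12\E\,\tau(\hat\Sigma-1-\log\hat\Sigma)\le J_k(\eta)+\zeta+Cr+o(1).
\end{equation}
Also, Lemma~\ref{lem:poly}(b) shows that, uniformly over $\Sigma\in\C_r$ and $\|A\|\le1$,
\begin{equation}\label{eq:mean}
\E\big|\tau\big(A(\hat\Sigma-M)\big)\big|\to0.
\end{equation}

\emph{The average model is close to $\N(0,M)$ in $W_2$.} First suppose that $\Sigma$ has at most $n$ distinct eigenvalues, with eigenprojections $\Pi_i$, where $n$ is fixed. Let $Y\sim\bar p$ and $Z\sim\N(0,M)$. The map $S\mapsto\hat\Sigma$ is orthogonally equivariant. Hence both laws are invariant under separate orthogonal transformations of the eigenspaces. We may therefore couple them so that $\Pi_iY$ and $\Pi_iZ$ point in the same direction for every $i$. Then
\[
\E|Y-Z|^2\le\sum_i\E\big|\,|\Pi_iY|^2-|\Pi_iZ|^2\big|.
\]
Given $\hat\Sigma$, the variable $|\Pi_iY|^2$ has mean $\tr(\Pi_i\hat\Sigma)$ and variance $O(d)$. Likewise $|\Pi_iZ|^2$ has mean $\tr(\Pi_iM)$ and variance $O(d)$. By \eqref{eq:mean}, the sum is $o(d)$.

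For general $\Sigma\in\C_r$, round the eigenvalues to obtain $\Sigma'\in\C_r$ with at most $n$ distinct eigenvalues and $\|\Sigma-\Sigma'\|\le1/n$. Use the same $S_0$ for both sources, and mark the quantities for $\Sigma'$ with primes. Then $\|M-M'\|\le C/n$, and $\|\hat\Sigma-\hat\Sigma'\|\le C/n$ on $\mathcal E$. Off $\mathcal E$, both estimates are bounded. Since
\[
W_2(\N(0,A),\N(0,A'))^2\le d\,\|A^{1/2}-A'^{1/2}\|^2\le d\,\|A-A'\|,
\]
the triangle inequality gives $W_2(\bar p,\N(0,M))^2\le Cd/n+o(d)$. As $n$ is arbitrary, this squared distance is $o(d)$ uniformly on $\C_r$.

\emph{Bias.} The score of the mixture $\bar p$ at $Y$ is $-\E[\hat\Sigma^{-1}Y\mid Y]$. By Jensen's inequality, its Fisher information relative to $\N(0,M)$ is at most $\E|(M^{-1}-\hat\Sigma^{-1})Y|^2\le Cd$. The HWI inequality in (F3) then gives $\KL(\bar p\|\N(0,M))=o(d)$. Using \eqref{eq:mean} once more,
\begin{align*}
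B_0(\Sigma)&=\KL(\bar p\|\N(0,M))+\tfrac12\log\det(\Sigma M^{-1})+\tfrac12\tr\big((\Sigma^{-1}-M^{-1})\E\hat\Sigma\big)\\
&=\KL\big(\N(0,M)\|\N(0,\Sigma)\big)+o(d)\ \le\ Cr^{2k+2}d+o(d).
\end{align*}
Since $\varepsilon/r^{2k+2}\to\infty$, the learner is $(r,\varepsilon)$-accurate for small $r$. Let $r\to0$ and then $\zeta\to0$ in \eqref{eq:info}.
\end{proof}

\subsection{Two Further Learners}
\label{app:other}

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:log}]
Take $\Phi=\N(0,S+t)$ with $t=\sqrt\varepsilon$. Its average is the mixture of $\N(0,U\Sigma+t)$ over $U\sim\chi_N^2/N$. Let $t_i\le2t$ be the eigenvalues of $t\Sigma^{-1}$. Concavity of the logarithm gives $\E\log(U+t_i)\ge\log(1+t_i)+\E\log U$. Hence, by convexity of KL divergence,
\[
B_0(\Sigma)\le\frac12\sum_i\big(t_i-\E\log(U+t_i)\big)\le t^2d+O(1).
\]
So the learner is $(r,\varepsilon)$-accurate. By \eqref{eq:chain}, $I_0(\Sigma)\le\G_t(\Sigma)\le\G_t(\frac32\Id)$. Finally, separating the atom in \eqref{eq:mp} gives $\mathcal I_{2t/3}(\eta)\le\frac{1-\eta}2\log(1/t)+C$.
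\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hodges}]
Let $T=\tau(p_2^{\hat\mu}(S))$ and $\theta=\tau((\Sigma-1)^2)$. By Lemma~\ref{lem:poly}(b), there are positive $t_d\to0$ with $\E|T-\theta|\le t_d^2$ on $\C_r$. The learner returns $\N(0,\Id)$ on the event $A=\{T\le t_d\}$, and $\N(0,S)$ otherwise.

At $\Sigma=\Id$ we have $\mathbb P(A^c)\le t_d$. So \eqref{eq:chain} gives $I_\rho(\Id)\le Cd\,\E[1_{A^c}(1+\|S\|)]=o(d)$. For general $\Sigma\in\C_r$, let $q$ be the law of a noised linear-Gaussian sample conditioned on $A^c$. By convexity,
\[
B_\rho(\Sigma)\le Cd\,\theta\,\mathbb P(A)+\mathbb P(A^c)\,\KL\big(q\|\N(0,\Sigma+\rho)\big).
\]
The first term is $o(d)$, since $\theta\,\mathbb P(A)\le t_d+t_d^2$. By the chain rule for the binary variable $1_A$, the second is at most $\log2$ plus the bias of the linear-Gaussian learner, and so it is $O(1)$.
\end{proof}

\section{Evaluating the Steps}
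\label{app:closed}

We prove Proposition~\ref{prop:closed} by exhibiting the maximizer in \eqref{eq:J}. Let $s=\sqrt y$ and $\lambda(z)=(1-sz)(1-s/z)$. With $z=e^{i\theta}$, the continuous part of $\mu_\eta$ is the image of $\frac2\pi\frac{\sin^2\theta}{\lambda(z)}\,d\theta$ on $[0,\pi]$ under $\lambda(z)$.

Let $k=2n-2$, or let $k=2n-1$ and $s<1$. Define
\[
R(z)=\sum_{i=0}^{n-1}z^{k+1-2i},\qquad c=\frac{s^{k+1}}{[n]},\qquad h(z)=1-cR(z),\qquad
\kappa=\begin{cases}1,&k\text{ even},\\1+c,&k\text{ odd}.\end{cases}
\]
Since $h(1/s)=0$, we have $h(z)=(1-sz)\tilde h(z)$ for a polynomial $\tilde h$ of degree $k$ with $\tilde h(0)=1$. Direct substitution, extended by continuity to $s=1$, gives
\begin{equation}\label{eq:values}
\big(\tilde h'(0),\ \tilde h(s)\big)=
\begin{cases}(s-c,\ [n]),&k\text{ even},\\(s,\ [n+1]),&k\text{ odd}.\end{cases}
\end{equation}

\paragraph{Positivity.} We claim that $\tilde h$ has no zero in the closed unit disk. If $k$ is odd and $s<1$, then $|cR|\le cn<1$ there, which suffices. If $k$ is even, then $R(e^{i\theta})=e^{in\theta}\sin(n\theta)/\sin\theta$. On the open upper half circle, $\operatorname{Im}R\ge0$, with equality only where $R=0$. By the maximum principle, $\operatorname{Im}R>0$ in the open upper half disk. Thus all zeros of $h$ in the closed disk are real. Since $R'>0$ on the real line, the only real zero is the simple zero $1/s$. This proves the claim.

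It follows that
\[
P(\lambda(z))=\tilde h(z)\,\tilde h(1/z)/\kappa
\]
defines a polynomial $P$ of degree $k$ that is positive on $[\lambda_-,\lambda_+]$. If $s>1$, then $k$ is even and $P(0)=\tilde h(s)\tilde h(1/s)>0$. So $P>0$ on $K$.

\paragraph{Optimality.} On the unit circle, $R=z^{k+2-n}\sin(n\theta)/\sin\theta$, and expanding both sides verifies
\[
\operatorname{Im}\big(cz^{k+2}\,\overline{h(z)}\big)=\sin\theta\,\big(\kappa-|h(z)|^2\big).
\]
Also $\lambda P(\lambda)=|h|^2/\kappa$ there. Let $q$ be a polynomial of degree at most $k$. The continuous part of $\int q\,(1/P-\lambda)\,d\mu_\eta$ is then
\[
\frac2\pi\int_0^\pi q(\lambda(z))\sin\theta\,\operatorname{Im}\frac{cz^{k+2}}{h(z)}\,d\theta
=\frac1{2\pi i}\oint_{|z|=1}z^kq(\lambda(z))\,\frac{c(1-z^2)}{h(z)}\,dz .
\]
The factor $z^kq(\lambda(z))$ is a polynomial. If $s\le1$, the integrand has no pole in the closed disk, and the integral vanishes. If $s>1$, its only pole is $1/s$. Since $cs^{-k-1}=1/\tilde h(s)$, the residue is $-(1-\eta)q(0)/P(0)$, which cancels the contribution of the atom. In all cases,
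\[
\int q\,(1/P-\lambda)\,d\mu_\eta=0\qquad(\deg q\le k).
\]
This is the first-order condition for the concave problem \eqref{eq:J}, so $P$ is a maximizer. Taking $q=P$ gives $\int\lambda P\,d\mu_\eta=1$, and hence $2J_k=\int\log P\,d\mu_\eta$.

\paragraph{The value.} The function $f=\log\tilde h$ is analytic near the closed disk, with $f(0)=0$. The continuous part of $\int\log(\kappa P)\,d\mu_\eta$ equals
\[
\frac2\pi\int_{-\pi}^{\pi}f(z)\frac{\sin^2\theta}{\lambda(z)}\,d\theta
=\frac1{2\pi i}\oint_{|z|=1}\frac{(1-z^2)^2f(z)}{z^2(1-sz)(s-z)}\,dz .
\]
The residue at zero is $f'(0)/s$. If $s=1$, there is no other pole. If $s<1$, the pole at $s$ adds $(1-\eta)f(s)$. If $s>1$, the pole at $1/s$ adds $-(1-\eta)f(1/s)$, and the atom of $\mu_\eta$ adds $(1-\eta)\big(\log\tilde h(s)+f(1/s)\big)$. In every case,
\[
2J_k(\eta)=\frac{\tilde h'(0)}s+(1-\eta)\log\tilde h(s)-\log\kappa .
\]
Now substitute \eqref{eq:values}. For even $k$ we have $1-c/s=[n-1]/[n]$, which gives \eqref{eq:even}. For odd $k$ we have $\kappa=[n+1]/[n]$, which gives \eqref{eq:odd}. \qed

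\end{document}
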